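\documentclass[10pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\mathrm d}
\newcommand{\dpar}{{d_\parallel}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\eref}[1]{Eq.~(\ref{#1})}
\newcommand{\sref}[1]{Section~\ref{#1}}
\newcommand{\aref}[1]{Appendix~\ref{#1}}

\title{How isotropic kernels perform on a single plane wave}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We give a short proof of the theorem of Paccolat, Spigler and Wyart on kernel regression with invariants. It states that when a Gaussian field depending on $\dpar$ out of $d$ coordinates is sampled on a lattice of spacing $\delta$, the test error decays as $\delta^{\min(\alpha_T-\dpar,\,2\alpha_S)}$, where $\alpha_T$ and $\alpha_S$ are the Fourier decay exponents of the Teacher and Student kernels.
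(i) We determine, up to constants, the error that the Student makes on one plane wave. The theorem follows by integrating over the spectrum of the Teacher. Every term is positive, and no asymptotic expansion is needed.
(ii) The same estimate gives the prefactor, and shows that the power law carries an additional factor $\log(1/\delta)$ when the two arguments of the minimum are equal.
(iii) We show that the lower bound on the error holds for every training set in a periodic box, so that the curse of dimensionality is not an artifact of the lattice.

\section{Introduction and related works}

The number of examples $p$ that an algorithm needs is commonly summarized by the exponent $\beta$ of its learning curve, $\epsilon\sim p^{-\beta}$. For targets of limited smoothness in dimension $d$, this exponent is of order $1/d$. One may hope to do better when the target ignores most of its coordinates. Some neural networks can profit from such invariants (\cite{bach}), and it is natural to ask whether a fixed isotropic kernel can too.

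Paccolat, Spigler and Wyart (\cite{psw}) answered this question in a Teacher-Student model. The target is a Gaussian field that varies along $\dpar\le d$ directions and is observed on a lattice. Their main theorem gives
\begin{equation}\label{eq:beta}
\beta=\frac1d\min(\alpha_T-\dpar,\,2\alpha_S).
\end{equation}
For the usual kernels $\alpha_T-\dpar$ depends only on the smoothness of the target, so the invariants bring no gain.

Their proof, adapted from (\cite{sgw}), folds all frequencies into the Brillouin zone. The error then involves four aliased sums, built from the Teacher, the Student, their product and the square of the Student. A second family of partial sums accounts for the invariants. The leading contributions cancel, so the sums must be expanded to a higher order, and the surviving terms are then estimated in separate ranges of frequency. Our goal is to obtain the theorem without these steps.

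\subsection{Our contribution}

In \sref{sec:regr} we sort the error by the frequency of the \emph{target} that causes it. Given samples of a plane wave, the Student puts a fraction $q$ of the amplitude on wrong frequencies, and its squared error lies between $q^2$ and $2q^2$. A single alias bounds $q$ from below, and the convergence of $\sum_{n\ne0}|n|^{-\alpha_S}$ bounds it from above. Neither bound involves the Teacher, which enters only through one radial integral at the end. In particular the invariants need no special treatment.

The complete proof is \aref{app:proof}. It takes about a page and uses nothing beyond Fourier series. Its constants do not depend on the size of the box, so it covers both a fixed box and the infinite lattice. It also corrects the statement at $\alpha_T-\dpar=2\alpha_S$, where \eref{eq:beta} holds but the error is not a pure power.

The rest of the paper contains complements that this proof does not use. In \sref{sec:any} we extend the lower bound to arbitrary training points. In \aref{app:compl} we compute the prefactors and treat Gaussian kernels.

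\subsection{Related works}

{\it Lattices:} the case $\dpar=d$ is due to Spigler, Geiger and Wyart (\cite{sgw}), who build on the theory of misspecified kriging (\cite{stein}). Folded formulas for deterministic targets are given in (\cite{bbp}). The two identities from which we start are classical, and we rederive them in a few lines. The interpolant of a plane wave comes from the theory of periodic interpolation (\cite{golomb,locher,delvos}), where it is used to prove upper bounds, including mean-square ones. Writing the error on a stationary process as an integral of its spectrum against an error kernel is the method of Blu and Unser (\cite{blu}); for misspecified kriging on a grid this formula is Theorem~5 of (\cite{zre}). What we add is the observation that a crude two-sided estimate of this error kernel, valid at all frequencies, already contains the theorem of (\cite{psw}).

{\it Scattered data:} the limiting exponent $2\alpha_S$ is known in approximation theory through the doubling of convergence rates (\cite{schaback}) and their saturation (\cite{wenzel}). Sanz-Alonso (\cite{sanz}) proves matching worst-case bounds over Sobolev balls for quasi-uniform points on a torus, including a lower bound on individual low Fourier modes. That approach covers more designs, but relies on sampling and frame inequalities and does not address the average over a Teacher with invariants. Our lower bound in \sref{sec:any} needs no uniformity. It combines the duality identity behind the doubling argument with Bakhvalov's device of placing bumps in empty cells (\cite{bakhvalov}).

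\section{Kernel regression: one frequency at a time}\label{sec:regr}

The Student kernel $K_S(x)$ is defined on $\R^d$, while the Teacher kernel $K_T(x)=K_T(x_\parallel)$ depends only on $x_\parallel=(x_1,\dots,x_\dpar)$. We denote by $s$ and $t$ their Fourier transforms in $\R^d$ and $\R^\dpar$, with the convention $K_S(x)=(2\pi)^{-d}\int s(w)e^{iw\cdot x}\dd w$. We identify $\R^\dpar$ with $\R^\dpar\times\{0\}\subset\R^d$, and write
\[
e_w(x)=e^{iw\cdot x},\qquad \jb w=\max(1,|w|).
\]
The notation $A\lesssim B$ means $A\le CB$ for a constant that depends only on the two kernels and the dimensions, and $A\asymp B$ means $A\lesssim B\lesssim A$.

Following (\cite{sgw,psw}), we work in a periodic box $[0,L)^d$, where $L\ge1$ is a multiple of $\delta$. The training points $x_\mu$ are the $p=(L/\delta)^d$ points of $\delta\Z^d$ in the box. The kernels are made periodic by retaining the frequencies in $\mathbb L_d=\frac{2\pi}L\Z^d$:
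\begin{equation}\label{eq:kernels}
K_S^L=L^{-d}\sum_{v\in\mathbb L_d}s(v)\,e_v,\qquad
K_T^L=L^{-\dpar}\sum_{w\in\mathbb L_\dpar}t(w)\,e_w\equiv\int e_w\,\dd T_L(w).
\end{equation}
The last equality defines the spectral measure $T_L$ of the Teacher. The target $Z_T$ is the centered Gaussian field with covariance $K_T^L$. Ridgeless regression maps a function $f$ to the unique combination $If$ of the functions $K_S^L(\cdot-x_\mu)$ that agrees with $f$ on the training set. The test error is
\begin{equation}
\epsilon_L=\mathbb E\,\|Z_T-IZ_T\|^2,\qquad \|f\|^2=L^{-d}\int_{[0,L)^d}|f(x)|^2\dd x.
\end{equation}
As in (\cite{psw}), the error on the infinite lattice is $\epsilon_\infty=\lim_{L\to\infty}\epsilon_L$ at fixed $\delta$. We check in \aref{app:compl} that regression performed directly on $\delta\Z^d$, with the original kernels, gives the same number.

The precise hypotheses of the following statement are listed with its proof in \aref{app:proof}.

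\paragraph{Theorem 1} (Informal) \emph{Suppose that $s$ and $t$ decay with exponents $\alpha_S$ and $\alpha_T$, and set $\theta=\alpha_T-\dpar$. Then, in a finite box as well as on the infinite lattice,}
\begin{equation}\label{eq:main}
\boxed{\ \epsilon_L\asymp
\begin{cases}
\delta^{\theta}&\text{if }\theta<2\alpha_S,\\
\delta^{2\alpha_S}\log(1/\delta)&\text{if }\theta=2\alpha_S,\\
\delta^{2\alpha_S}&\text{if }\theta>2\alpha_S.
\end{cases}\ }
\end{equation}
\emph{In all three cases $\log\epsilon_L/\log\delta\to\beta d$ as $\delta\to0$, with $\beta$ given by \eref{eq:beta}.}
\medskip

\underline{Note 1}: The middle case occurs, for example, with a Laplace Student and a Mat\'ern Teacher of parameter $\nu=d+1$. The logarithm is absent from the statement in (\cite{psw}), but it is implicit in the last integral of that proof, which becomes $\int\dd w/w$ in this case.

\underline{Note 2}: It is observed in (\cite{psw}) that $\theta$ does not depend on $\dpar$ for Mat\'ern Teachers, and this is expected there to be general. It does hold for any fixed radial profile, across all the dimensions $\dpar$ in which the hypotheses are met. Let $T_\infty=(2\pi)^{-\dpar}t(w)\,\dd^\dpar w$, so that $T_\infty(|w|>R)\asymp R^{-\theta}$ for $R\ge1$. Projecting on a line, as in the turning bands method (\cite{matheron}), isotropy gives
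\[
T_\infty(|w_1|>R)\le T_\infty(|w|>R)\le\dpar\,T_\infty\big(|w_1|>R/\sqrt\dpar\big).
\]
Thus $\theta$ is the tail exponent of the first marginal of $T_\infty$. This marginal is determined by the values of $K_T$ on the first axis, which do not depend on $\dpar$.
\medskip

{\bf Interpretation:} On the lattice, the wave $e_w$ cannot be told apart from its aliases $e_{w+k}$, $k\in\frac{2\pi}\delta\Z^d$. The Student shares the unit amplitude among these candidates in proportion to its prior $s(w+k)$. If $|w|\ll1/\delta$, the wrong candidates have a total weight of order $\delta^{\alpha_S}$, against $\jb w^{-\alpha_S}$ for the right one. If $|w|\gtrsim1/\delta$, a finite fraction of the amplitude is misplaced. Hence
\begin{equation}\label{eq:wave}
\boxed{\ \|e_w-Ie_w\|\asymp\min\big(1,\delta\jb w\big)^{\alpha_S}.\ }
\end{equation}
The test error is the integral of the square of this quantity over the spectrum of the Teacher. It is dominated by $|w|\sim1/\delta$ for a rough Teacher and by $|w|\sim1$ for a smooth one. When $\theta=2\alpha_S$, all the octaves in between contribute equally.

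\section{Arbitrary training sets}\label{sec:any}

A lattice aligned with the invariants is a wasteful design: its $p$ points reveal only $p^{\dpar/d}$ distinct values of the target. One could therefore suspect that the slow decay in Theorem~1 is caused by the lattice and not by the Student. The simulations of (\cite{psw}), which use random points on a sphere, suggest otherwise. In the periodic box the question can be settled, because the lower bound in \eref{eq:wave} does not require aliasing.

\paragraph{Theorem 2} \emph{Let the kernels be as in Theorem~1 and let $1\le L<\infty$. Replace the lattice by any $p$ distinct points of the box, chosen independently of the target, and suppose that $\delta\equiv Lp^{-1/d}\le1/2$. Then $\epsilon_L$ is at least the right-hand side of \eref{eq:main} times a positive constant that does not depend on $L$, $p$ or the points.}
\medskip

The proof is given in \aref{app:any}. At fixed $L$, no placement of the points, random or optimized, lets the Student beat $p^{-\beta}$. We do not prove a matching upper bound for random points.

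\section{Conclusion}

The learning curve of (\cite{psw}) follows from the response of the Student to one plane wave. Up to constants, this response depends only on the length of the wave vector. Invariants restrict the directions of the wave vectors present in the target, and this is information to which the order of magnitude of the error is insensitive. It would be interesting to know for which kernels the upper bound in \eref{eq:wave} holds in mean square over random training points. Together with Theorem~2, this would establish for those kernels, in the periodic box, the exponent conjectured in (\cite{sgw}).

\appendix

\section{Proof of the learning curve on the lattice}\label{app:proof}

\noindent\textbf{Theorem 1.} In the setting of \sref{sec:regr}, let $1\le\dpar\le d$ and assume that
\begin{itemize}
\item the Fourier transforms $s$ and $t$ are even and continuous, with $s>0$ and $t\ge0$;
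\item $s(w)\asymp|w|^{-\alpha_S}$ and $t(w)\asymp|w|^{-\alpha_T}$ for large $|w|$;
\item the kernels are finite at the origin, that is, $\alpha_S>d$ and $\theta\equiv\alpha_T-\dpar>0$.
\end{itemize}
Then the limit $\epsilon_\infty$ exists, and \eref{eq:main} holds uniformly in $0<\delta\le1/2$ and $1\le L\le\infty$.
\medskip

\noindent\textbf{Proof.} Write $\alpha=\alpha_S$. The hypotheses give $s(w)\asymp\jb w^{-\alpha}$ and $t(w)\lesssim\jb w^{-\alpha_T}$ for all $w$. Let $L$ be finite.
\medskip

\emph{(i) Reduction to plane waves.}

For fixed $x$, the residual $f(x)-If(x)$ is a finite combination $\sum_jc_jf(y_j)$ whose real coefficients do not depend on $f$. For $f=Z_T$ its variance is $\sum_{j,l}c_jc_lK_T^L(y_j-y_l)=\int|\sum_jc_je_w(y_j)|^2\dd T_L(w)$. Averaging over $x$,
\begin{equation}\label{eq:sum}
\epsilon_L=\int\|e_w-Ie_w\|^2\,\dd T_L(w).
\end{equation}

\emph{(ii) Regression of one wave.}

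Let $\Lambda=\frac{2\pi}\delta\Z^d$. For $v,w\in\mathbb L_d$, the sum $\sum_\mu e^{i(w-v)\cdot x_\mu}$ equals $p$ if $v-w\in\Lambda$ and vanishes otherwise. Hence, by \eref{eq:kernels},
\[
\sum_\mu e_w(x_\mu)\,K_S^L(\cdot-x_\mu)=\delta^{-d}\sum_{k\in\Lambda}s(w+k)\,e_{w+k}.
\]
On the training set every $e_{w+k}$ coincides with $e_w$. The sampled waves, which span $\mathbb C^p$, are therefore eigenvectors of the Gram matrix, with positive eigenvalues $\delta^{-d}\sum_ks(w+k)$. So $I$ is well defined, and dividing by the eigenvalue gives
\[
Ie_w=\sum_{k\in\Lambda}a_k\,e_{w+k},\qquad a_k=\frac{s(w+k)}{s(w)+r(w)},\qquad r(w)=\sum_{k\in\Lambda\setminus\{0\}}s(w+k).
\]
The $a_k$ are nonnegative and sum to one. With $q=1-a_0=\sum_{k\ne0}a_k$, Parseval's identity yields
\begin{equation}\label{eq:E}
\|e_w-Ie_w\|^2=q^2+\sum_{k\ne0}a_k^2\equiv E(w),\qquad\text{so that}\qquad q^2\le E(w)\le2q^2.
\end{equation}

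\emph{(iii) The misplaced amplitude.}

We have $q=r/(s+r)\asymp\min(1,r/s)$. Keeping in $r$ a single term with $|k|=2\pi/\delta$,
\[
\frac{r(w)}{s(w)}\gtrsim\frac{\jb w^\alpha}{(\jb w+2\pi/\delta)^\alpha}\asymp\min(1,\delta\jb w)^\alpha.
\]
Conversely, if $\delta\jb w\le1$ then $|w+k|\ge|k|/2$ for all $k\in\Lambda\setminus\{0\}$. Since $\alpha>d$,
\[
\frac{r(w)}{s(w)}\lesssim\jb w^\alpha\sum_{k\in\Lambda\setminus\{0\}}|k|^{-\alpha}\asymp(\delta\jb w)^\alpha.
\]
If $\delta\jb w>1$ we use $q\le1$. Thus $q\asymp\min(1,\delta\jb w)^\alpha$ for all $w$, which proves \eref{eq:wave}.
\medskip

\emph{(iv) Sum over the spectrum.}

Insert \eref{eq:wave} in \eref{eq:sum}, and use $\min(1/\delta,\jb w)^{2\alpha}=1+2\alpha\int_1^{1/\delta}R^{2\alpha-1}\mathbf 1_{|w|>R}\,\dd R$:
\begin{equation}\label{eq:tail}
\epsilon_L\asymp\delta^{2\alpha}\Big[T_L(\R^d)+\int_1^{1/\delta}R^{2\alpha-1}\,T_L(|w|>R)\,\dd R\Big].
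\end{equation}
The atoms of $T_L$ lie on a grid of mesh at most $2\pi$. Comparing their sum with $\int_{|w|>R}|w|^{-\alpha_T}\dd^\dpar w$ gives $T_L(|w|>R)\asymp R^{-\theta}$ for all $R$ above a constant, uniformly in $L$. As $t$ is bounded we also have $T_L(\R^d)\asymp1$, and the tail estimate extends to $R\ge1$ by monotonicity. Therefore
\[
\epsilon_L\asymp\delta^{2\alpha}\Big[1+\int_1^{1/\delta}R^{2\alpha-\theta-1}\dd R\Big],
\]
which is \eref{eq:main}.

Finally, the function $E$ is defined on all of $\R^d$ and does not depend on $L$. It is bounded, and continuous because its series converge locally uniformly. Since $t\lesssim\jb w^{-\alpha_T}$, the Riemann sums in \eref{eq:sum} converge as $L\to\infty$ to
\begin{equation}\label{eq:inf}
\epsilon_\infty=(2\pi)^{-\dpar}\int_{\R^\dpar}t(w)E(w)\,\dd w=\int E\,\dd T_\infty,
\end{equation}
which obeys the same bounds.\qed
\medskip

\underline{Note}: The isotropy and differentiability assumed in (\cite{psw}) are not needed, and the continuity of $s$ and $t$ is automatic for integrable kernels. The condition $s>0$ is the form in which positive definiteness is used in that paper. It cannot be relaxed to $s\ge0$. If $s$ keeps its tail but vanishes on a ball $B$ around the origin, step (ii) still applies and gives $q=1$ on $B$, so that $\epsilon_L\ge T_L(B)$ for every $\delta$.

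\section{Prefactors, Gaussian kernels and the infinite lattice}\label{app:compl}

We keep the notation of \aref{app:proof} and take $L=\infty$.

\paragraph{Prefactors} Suppose that $|w|^{\alpha}s(w)\to c_S>0$ and $|w|^{\alpha_T}t(w)\to c_T>0$ as $|w|\to\infty$. We show that the ratio of the two sides of \eref{eq:main} has a finite positive limit as $\delta\to0$.

Let first $\theta<2\alpha$. Setting $w=u/\delta$ in \eref{eq:inf},
\[
\delta^{-\theta}\epsilon_\infty=(2\pi)^{-\dpar}\int_{\R^\dpar}\delta^{-\alpha_T}t(u/\delta)\,E(u/\delta)\,\dd u.
\]
By step (iii) the integrand is $\lesssim1+|u|^{2\alpha-\alpha_T}$ for $|u|\le1$ and $\lesssim|u|^{-\alpha_T}$ for $|u|>1$, which is an integrable bound. For $v\ne0$, the quantity $\delta^{-\alpha}s(v/\delta)$ tends to $c_S|v|^{-\alpha}$ and is $\lesssim|v|^{-\alpha}$. Hence for $u\notin2\pi\Z^d$ we have $E(u/\delta)\to E_0(u)>0$, where $E_0$ is the function $E$ computed with $\delta=1$ and $s(v)=|v|^{-\alpha}$. By dominated convergence,
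\[
\delta^{-\theta}\epsilon_\infty\to\frac{c_T}{(2\pi)^\dpar}\int_{\R^\dpar}|u|^{-\alpha_T}E_0(u)\,\dd u.
\]

For the other two cases, observe that as $\delta\jb w\to0$ we have $r/s\to0$ and $s(w+k)=(1+o(1))c_S|k|^{-\alpha}$ uniformly in $k\in\Lambda\setminus\{0\}$. In this limit,
\begin{equation}\label{eq:low}
E(w)=(1+o(1))\,\frac{A\,c_S^2\,\delta^{2\alpha}}{s(w)^2},\qquad
A=\Big(\sum_{n\in\Z^d\setminus\{0\}}|2\pi n|^{-\alpha}\Big)^2+\sum_{n\in\Z^d\setminus\{0\}}|2\pi n|^{-2\alpha}.
\end{equation}
If $\theta>2\alpha$, the bound $\delta^{-2\alpha}E\lesssim\jb w^{2\alpha}$ is integrable against $T_\infty$, and so
\[
\delta^{-2\alpha}\epsilon_\infty\to A\,c_S^2\int s^{-2}\,\dd T_\infty.
\]
If $\theta=2\alpha$, fix a large $M$ and consider the shell $M\le|w|\le1/(M\delta)$. By step (iii), the frequencies outside it contribute $O_M(\delta^{2\alpha})$. Inside it, \eref{eq:low} gives $tE=A\,c_T\,\delta^{2\alpha}|w|^{-\dpar}$, up to a relative error that vanishes uniformly as $M\to\infty$. Letting $\delta\to0$ and then $M\to\infty$,
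\[
\frac{\epsilon_\infty}{\delta^{2\alpha}\log(1/\delta)}\to\frac{A\,c_T\,|\mathbb S^{\dpar-1}|}{(2\pi)^\dpar},
\]
where $|\mathbb S^{\dpar-1}|$ is the area of the unit sphere and $|\mathbb S^0|=2$.

\paragraph{Gaussian kernels} It is remarked in (\cite{sgw,psw}) that a Gaussian kernel behaves as if its exponent were infinite. For a Gaussian Teacher and a power-law Student, \eref{eq:tail} gives $\epsilon_\infty\asymp\delta^{2\alpha}$ at once. For a Gaussian Student, $s(w)\propto e^{-b|w|^2}$, Eqs.~(\ref{eq:E}) and (\ref{eq:inf}) are unchanged. If $|w|>\pi\sqrt d/\delta$, some alias is shorter than $w$, so $q\ge1/2$. If $|w|\le\pi/(2\delta)$, then $|w+k|^2-|w|^2\ge|k|^2/2$ on $\Lambda$, so $q\le\sum_{k\ne0}e^{-b|k|^2/2}$. Thus, for some $c>0$,
\[
\tfrac14\,T_\infty\big(|w|>\pi\sqrt d/\delta\big)\le\epsilon_\infty\le2\,T_\infty\big(|w|>\pi/(2\delta)\big)+O\big(e^{-c/\delta^2}\big).
\]
The error is of order $\delta^\theta$ for a power-law Teacher, and smaller than any power for a Gaussian one.

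\paragraph{Regression without a box} On $\delta\Z^d$ the prediction at $x$ is $\sum_y\lambda_yZ_T(y)$, where $Z_T$ has covariance $K_T$ and the weights solve $\sum_y\lambda_yK_S(y-z)=K_S(x-z)$ for all $z\in\delta\Z^d$. The function $F_x(w)=\sum_ka_k(w)e_{w+k}(x)$ is continuous and $\Lambda$-periodic in $w$. For square-summable weights with Fourier series $F(w)=\sum_y\lambda_ye^{iw\cdot y}$, Fourier inversion gives
\[
\sum_y\lambda_yK_S(y-z)-K_S(x-z)=(2\pi)^{-d}\int_{\R^d/\Lambda}(F-F_x)(s+r)\,e^{-iw\cdot z}\,\dd w.
\]
Since $s+r$ is continuous, periodic and positive, the unique square-summable solution is $F=F_x$. The Fej\'er means of $F_x$ converge uniformly. The prediction, summed in the same way, therefore converges in mean square, and its error has variance $\int|e_w(x)-F_x(w)|^2\dd T_\infty(w)$. Averaging $x$ over a cell of the lattice gives $\int E\,\dd T_\infty$, as in \eref{eq:inf}.

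\section{Proof of the lower bound for arbitrary training sets}\label{app:any}

All the Fourier coefficients of $K_S^L$ are positive, so the Gram matrix of any distinct points is invertible. Steps (i) and (iv) of \aref{app:proof} do not use the lattice. To prove Theorem~2 it is thus enough to show that, for a fixed training set and $w\in\mathbb L_d$, the residual $g=e_w-Ie_w$ satisfies $\|g\|\gtrsim\min(1,\delta\jb w)^\alpha$.
\medskip

\emph{(i) Duality.}

For periodic functions $f=\sum_{v\in\mathbb L_d}\hat f(v)e_v$, define $(f_1,f_2)_S=\sum_v\hat f_1(v)\overline{\hat f_2(v)}/s(v)$, with norm $\|\cdot\|_S$. If $\|\phi\|_S<\infty$, the Fourier series of $\phi$ converges absolutely and $(\phi,K_S^L(\cdot-y))_S=L^{-d}\phi(y)$. If moreover $\phi$ vanishes on the training set, it is orthogonal to $Ie_w$, so that
\[
(\phi,g)_S=\hat\phi(w)/s(w).
\]
The choice $\phi=g$ gives $\|g\|_S^2=\hat g(w)/s(w)\le\|g\|/s(w)$. For any nonzero $\phi$ as above, the Cauchy--Schwarz inequality then yields
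\begin{equation}\label{eq:dual}
\|g\|\ge s(w)\|g\|_S^2\ge\frac{|\hat\phi(w)|^2}{s(w)\,\|\phi\|_S^2}.
\end{equation}

\emph{(ii) A test function.}

Cut the box into $N^d$ half-open cubes of side $h=L/N$, where $N=\lceil(2p)^{1/d}\rceil$. Then $\delta/3\le h\le\delta$, and at least half of the cubes contain no training point. Fix a smooth function $\chi$ of integral one with compact support in $(0,1)^d$, and let $\psi(x)=\sum_y\chi((x-y)/h)$, where $y$ runs over the lower corners of the empty cubes. This function vanishes on the training set, and $\hat\psi(0)\ge1/2$.

Fix an integer $n\ge\alpha/4$. The bumps have disjoint supports, so $\|\psi\|\lesssim1$ and $\|\Delta^n\psi\|\lesssim h^{-2n}$, where $\Delta$ is the Laplacian. Since $(h|v|)^\alpha\le1+(h|v|)^{4n}$, Parseval's identity gives $\sum_v|v|^\alpha|\hat\psi(v)|^2\lesssim h^{-\alpha}$. The function $\phi=\psi\,e_w$ therefore satisfies $\hat\phi(w)\ge1/2$ and
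\[
\|\phi\|_S^2=\sum_v\frac{|\hat\psi(v)|^2}{s(w+v)}\lesssim\sum_v\big(\jb w^\alpha+|v|^\alpha\big)|\hat\psi(v)|^2\lesssim\jb w^\alpha+\delta^{-\alpha}.
\]
By \eref{eq:dual}, $\|g\|\gtrsim\jb w^\alpha/(\jb w^\alpha+\delta^{-\alpha})\asymp\min(1,\delta\jb w)^\alpha$.\qed

\end{document}
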